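# Periodic Idling Is Asymptotically Optimal in the GI/GI/N+GI Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the servers of a first-come, first-served $GI/GI/N{+}GI$ queue should idle so as to minimize long-run average holding, abandonment and utilization costs. Service and patience times have finite means, and patience has full support and a continuous hazard function. The optimal cost per server converges to the value of a *periodic* fluid control problem. The usual problem over invariant states gives this value for all system parameters if and only if the patience hazard is non-increasing.

For an overloaded queue with exponential service, linear costs and non-decreasing patience hazard, we solve the periodic problem. Unless a static policy is optimal, one should stop starting services when the number in system *rises* to one threshold, and resume when it *falls* to another.

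We also treat the $M/M/N{+}GI$ queue in the Halfin–Whitt regime, with load at least one and no utilization cost. Suppose that mean patience is shorter than mean service, and that the patience hazard is bounded, non-decreasing and $o(t)$ at zero. Then the optimal total cost is asymptotic to an explicit constant times $N^{2/3}$ or $N^{3/4}$, and non-idling is worse by an unbounded factor.

## 1. Introduction

A standard way to control a many-server queue with abandonment is to optimize over the invariant states of its fluid model, and then to hold the system near the best one [2, 9, 12]. Zhong, Ward and Puha [17] take this route to decide when the servers of a first-come, first-served (FCFS) $GI/GI/N{+}GI$ queue should idle. They show that a utilization cost can make idleness worthwhile. Their treatment of holding costs assumes a non-increasing patience hazard function, and their policy needs the additional power to reject arrivals. This paper finds the asymptotically optimal cost without either restriction. The optimal behavior can be a cycle, and idling can be optimal even when utilization costs nothing.

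The reason is that an overloaded non-idling FCFS queue carries a standing backlog. A pause lets the waiting customers age. If they then abandon quickly enough, the number in system falls, and the backlog is smaller or gone when service resumes. A slight overload takes a long time to rebuild it. No invariant state captures this effect.

We prove four results.

- Theorem 1 identifies the limiting optimal cost for general service and patience distributions, and gives open-loop periodic policies that approach it.
- Theorem 2 characterizes the patience distributions for which invariant states always suffice. It also shows that, when service is slow relative to patience, idling under FCFS recovers the full benefit of reordering the queue.
- Theorem 3 gives an explicit asymptotically optimal policy for an overloaded queue with exponential service, linear costs and non-decreasing patience hazard.
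- Theorem 4 shows, for a class of $M/M/N{+}GI$ queues in the Halfin–Whitt regime [6], that idling changes the order of magnitude of the cost. It gives the sharp constant.

The fluid equations below are a form of those in [7, 13, 14, 16], extended to let customers enter service in batches. Bassamboo and Randhawa [4] showed that changing the order of service can shorten the fluid queue, and that two offered waiting times suffice. The convex envelope in Theorem 2 is the value of their problem; our construction alternates their two waiting times in time. Atar, Mandelbaum and Reiman [3, Section 5.1] argued heuristically that work conservation can be suboptimal for some cost functions when exponential abandonment is faster than service. Liu and Whitt [8] found periodic fluid behavior in a non-idling queue, caused there by deterministic service.

Two-threshold policies are classical for removable servers [5, 15], where service stops at the *lower* threshold. Periodic solutions are known to suffice for broad classes of planar control problems [1]. Our level-by-level comparison of cycles is in the spirit of Miele's method [10], and the cube root in Theorem 4 arises as in Miller and Orr [11]. The proofs use none of these results.

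**Notation.** We write $\bar G=1-G$ for a distribution function $G$, and $\bar Z^N=Z^N/N$ for a process $Z^N$. Paths are right-continuous. A non-decreasing function is identified with its Stieltjes measure.

## 2. The Model and Admissible Policy Class

**The Model.** System $N$ has $N$ identical servers and starts empty. Its arrival process is $E(\lambda^N t)$, where $E$ is a rate-one renewal process with positive inter-arrival times and $\lambda^N/N\to\lambda\in(0,\infty)$.

Service times are i.i.d. with distribution $G^s$, where $G^s(0)=0$ and the mean $1/\mu$ is finite. Atoms are allowed. Patience times are i.i.d. with distribution $G^r$ and finite mean $1/\theta$. We assume that $G^r$ is absolutely continuous and strictly increasing on $[0,\infty)$, with continuous hazard function $h^r$. Arrivals, service times and patience times are mutually independent. These assumptions hold throughout.

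A customer abandons if her patience expires before her service starts. Let $Q^N(t)$ and $B^N(t)$ be the numbers waiting and in service, and let $X^N=Q^N+B^N$. Let $K^N(t)$ and $R^N(t)$ count entries into service and abandonments.

**The Admissible Policy Class.** An admissible policy chooses the times at which the longest-waiting customer enters service at a free server. Service is never interrupted, and arrivals cannot be rejected. Decisions may depend on the clock, on the arrivals, completions and abandonments so far, and on independent randomization.

**Remark 1.** In [17], policies must also yield a Feller Markov state process and may start at most one service per arrival or completion. We do not impose these technical conditions, and the policies of Section 5 need not satisfy them.

## 3. The Control Problem

Let $c\ge0$ be the holding cost, $a\ge0$ the abandonment cost, and $g_U:[0,1]\to[0,\infty)$ a continuous convex utilization cost. The cost per server of an admissible policy $\pi$ is

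$$
\mathcal C^N(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[a\bar R^N(T)+\int_0^T\big(c\bar Q^N(t)+g_U(\bar B^N(t))\big)dt\Big].
$$

Let $\mathcal C^N_{\rm opt}=\inf_\pi\mathcal C^N(\pi)$. This is the objective posed in the holding-cost appendix of [17], and $c=0$ gives the objective of its main text. A sequence $\pi^N$ is *asymptotically optimal* if $\mathcal C^N(\pi^N)-\mathcal C^N_{\rm opt}\to0$.

## 4. The Fluid Control Problem

Put $M=\lambda/\theta$ and, for $w\in[0,\infty]$,

$$
\Psi(w)=\lambda\int_0^w\bar G^r(t)\,dt,\qquad \phi(\Psi(w))=\lambda\bar G^r(w).
$$

Thus $\Psi(w)$ is the fluid queue when its oldest member has waited $w$, and $\lambda-\phi(Q)$ is the abandonment rate of a queue of size $Q$. The map $\phi:[0,M]\to[0,\lambda]$ is a decreasing homeomorphism, with inverse $\psi$. Since $\phi'=-h^r\circ\Psi^{-1}$ on $[0,M)$, the function $\psi$ is convex exactly when $h^r$ is non-increasing. We extend $\phi$ continuously to $\mathbb R$ by constants.

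**Definition 1.** A *fluid solution* is a path $Q:\mathbb R\to[0,M]$ together with a locally finite measure $K\ge0$ such that, for all $s<t$,

$$
Q(t)=Q(s)+\int_s^t\phi(Q(u))\,du-K(s,t],\tag{1}
$$

$$
B(t):=\int_{(-\infty,t]}\bar G^s(t-u)\,K(du)\le1.\tag{2}
$$

Its cost rate is $L(Q,B)=cQ+a(\lambda-\phi(Q))+g_U(B)$.

**Definition 2 (The Periodic Fluid Control Problem).** Let $V$ be the infimum of $T^{-1}\int_0^TL(Q,B)\,dt$ over all $T>0$ and all fluid solutions of period $T$.

The constant solutions are $B\equiv b$, $Q\equiv\psi(b\mu)$. Optimizing over them gives the problem of [17]:

$$
V_{\rm stat}=\min_{0\le b\le1\wedge(\lambda/\mu)}\ c\,\psi(b\mu)+a(\lambda-b\mu)+g_U(b).\tag{3}
$$

Let $V_{\rm cvx}$ be the value of (3) when $\psi$ is replaced by its convex envelope $\breve\psi$ on $[0,\lambda]$.

## 5. The Proposed Policies

**Definition 3 (Permit Policy).** Given a periodic fluid solution, issue $\lfloor(N-N^{2/3})K(0,t]\rfloor$ permits by time $t$. A permit starts a service if a customer is waiting and a server is free when it is issued. Otherwise it is discarded.

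The next two policies alternate between *work*, which means non-idling operation, and *pauses*, during which no service starts. They are designed for the following case.

**Assumption 1.** Service times are exponential, $h^r$ is non-decreasing, and $g_U(b)=c_Ub$ with $c_U\ge0$.

Under Assumption 1, $\phi$ is concave on $[0,M]$, and $X=Q+B$ is Lipschitz with

$$
\dot X=v(X,Q),\qquad v(z,Q):=\phi(Q)-\mu(z-Q).\tag{4}
$$

In a periodic solution, $\mu B$ and $\phi(Q)$ have the same average. Its cost is therefore the average of

$$
f(Q):=cQ+a\lambda-\alpha\phi(Q),\qquad \alpha:=a-c_U/\mu .
$$

During work, $Q=(X-1)^+$ and $\dot X=v_0(X):=v(X,(X-1)^+)$. During a pause that starts from $(Q,B)=(\Psi(w),b)$,

$$
X(t)=\Psi(w+t)+be^{-\mu t}.\tag{5}
$$

Here $\dot X$ has the sign of the concave function $\log(\lambda\bar G^r(w+t))-\log(\mu be^{-\mu t})$. Hence, if $\dot X(0)>0$, then $\dot X$ changes sign at most once. If also $X(0)\ge M$, then $X$ rises strictly and then falls strictly to $M$.

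For $\lambda>\mu$, let $Q_*=\psi(\mu)$ and $\mathcal T=\{(x,y):M<x<y<1+Q_*\}$.

**Definition 4 (Threshold Policy).** For $(x,y)\in\mathcal T$, the policy $\pi^N_{x,y}$ works until $X^N\ge yN$, then pauses until $X^N\le xN$, and repeats.

The corresponding fluid solution, the *$(x,y)$-cycle*, works from level $x$ to level $y$ and pauses until $X$ has fallen to $x$. It then admits as large a batch as possible. Let $w=\Psi^{-1}((y-1)^+)$, and let $s$ be the time at which (5), with $b=y\wedge1$, falls to $x$. The cost of the cycle is

$$
\Gamma(x,y)=\frac{\int_0^sf(\Psi(w+t))\,dt+\int_x^y f((z-1)^+)\,v_0(z)^{-1}dz}{s+\int_x^yv_0(z)^{-1}dz}.\tag{6}
$$

The cycle and its cost extend continuously to $M<x=y<1+Q_*$.

**Example 1.** Let $\mu=1$, $\lambda=1.02$, $c=1$ and $c_U=0$, and let patience be Erlang of order two with mean $0.2$. The non-idling fluid queue is $Q_*\approx0.0215$. The cycle with $y=1$ and $s=0.2$ has $x\approx0.9675$ and mean queue $0.0147$. It raises the abandonment rate from $0.020$ to $0.047$, and it beats every invariant state when $a\le0.2$.

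**Definition 5 (Flushing Policy).** Given an integer $n>N$ and $s>0$, work until $X^N=n$. Then pause for time $s$, extend the pause if necessary until $X^N\le N$, and repeat.

## 6. Asymptotic Optimality

**Theorem 1 (The Optimal Cost).** We have $\mathcal C^N_{\rm opt}\to V$. For every periodic fluid solution, the cost of its permit policy converges to the cost of that solution. Hence a sequence of permit policies, with the solution allowed to depend on $N$, is asymptotically optimal.

**Theorem 2 (When Invariant States Suffice).**

1. We have $V_{\rm cvx}\le V\le V_{\rm stat}$. If $h^r$ is non-increasing or $c=0$, then all three are equal, and the permit policy of a constant solution is asymptotically optimal.
2. Multiply service times, $a$ and $c$ by $m$, and divide $\lambda$ by $m$. This leaves the load, $V_{\rm stat}$ and $V_{\rm cvx}$ unchanged. As $m\to\infty$, $V\to V_{\rm cvx}$.
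3. For a given $G^r$, the equality $V=V_{\rm stat}$ holds for all choices of the remaining parameters if and only if $h^r$ is non-increasing.

Part 1 attains the values found in [17] without rejections, without the holding-cost compensator used there, and without a condition on the service hazard.

**Theorem 3 (Two Thresholds Suffice).** Suppose that Assumption 1 holds and $\lambda>\mu$. Then $\mathcal C^N(\pi^N_{x,y})\to\Gamma(x,y)$ for all $(x,y)\in\mathcal T$, and

$$
V=\min\Big\{V_{\rm stat},\ \inf_{\mathcal T}\Gamma\Big\},\qquad V_{\rm stat}=\min\{f(Q_*),f(M)\}.
$$

If $V<V_{\rm stat}$, then the infimum is attained at some $(x,y)\in\mathcal T$, and $\pi^N_{x,y}$ is asymptotically optimal. Otherwise, either never idling or never serving is asymptotically optimal.

The set $\mathcal T$ is non-empty exactly when the mean residual patience at the equilibrium waiting time $\Psi^{-1}(Q_*)$ is less than $1/\mu$. This is therefore necessary for a cycle to help.

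At critical load with no utilization cost we have $V=0$, so a finer result is needed.

**Assumption 2.** Assumption 1 holds with $c_U=0$ and $c>0$. Arrivals are Poisson with $\lambda^N=N\mu+\beta\sqrt N$, where $\beta\ge0$. Moreover $\theta>\mu$, $h^r$ is bounded, and $h^r(t)=o(t)$ as $t\downarrow0$.

Erlang patience of order at least three, with mean less than $1/\mu$, is an example. Under Assumption 2, $\lambda=\mu$ and $M<1$. By the concavity noted after (5), $\Psi(t)+e^{-\mu t}$ rises from $1$ and then falls through $1$ at a unique $s_0>0$. Put

$$
\kappa=\int_0^{s_0}f(\Psi(t))\,dt,\qquad
\Lambda_N=\begin{cases}(\tfrac32c^2\mu\kappa)^{1/3}N^{2/3},&\beta=0,\\[2pt](2c\beta\kappa)^{1/2}N^{3/4},&\beta>0.\end{cases}
$$

**Theorem 4 (The Halfin–Whitt Regime).** Under Assumption 2, the optimal total cost satisfies $N\mathcal C^N_{\rm opt}\sim\Lambda_N$. This asymptotic cost is attained by a sequence of flushing policies with $s\to s_0$, and with $n-N\sim2\Lambda_N/c$ if $\beta=0$ and $n-N\sim\Lambda_N/c$ if $\beta>0$. The ratio of the non-idling cost to the optimal cost tends to infinity.

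**Remark 2.** Outside the cases solved in Theorems 2 and 3, we do not claim that the infimum defining $V$ is attained.

## 7. Preliminary Results

The lemmas in this section are proved in the appendix.

**Fluid Limits.** Let $(Q,K)$ and $(Q',K')$ satisfy (1), and put $Z=Q'-Q$. The chain rule for functions of bounded variation and the monotonicity of $\phi$ give

$$
|Z(t)|+\int_s^t|\phi(Q')-\phi(Q)|\,du\le|Z(s)|+\int_{(s,t]}\operatorname{sgn}Z(u)\,(K-K')(du).\tag{7}
$$

Given $K$ and an initial value, (1) has a real-valued forward solution, by Carathéodory's theorem applied to $Q+K$. By (7), it is unique and depends continuously on the initial value.

**Lemma 1.** Take any admissible policies, and move the time origin of system $N$ to a deterministic time $t_N\to\infty$. Every subsequence has a further subsequence along which, on a suitable probability space, there is a random fluid solution with the following properties.

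1. Almost surely, $\bar K^N\to K$ vaguely, $(\bar Q^N,\bar B^N)\to(Q,B)$ almost everywhere, and $\bar R^N(s,t]\to\int_s^t(\lambda-\phi(Q))\,du$ for all $s<t$.
2. For every $T$, the expected cost per server on $(0,T]$ converges to $\mathbb E\int_0^TL(Q,B)\,dt$.
3. Almost surely, each $t$ with $Q(t)>0$ has a neighborhood on which $Q^N>0$ for all large $N$.

**Lemma 2.** For every $\varepsilon>0$ there is a $T>0$ such that every fluid solution satisfies $\int_0^TL(Q,B)\,dt\ge(V-\varepsilon)T$.

**The Cheapest Way to Lower the Number in System.** Suppose that Assumption 1 holds. We use $(X,Q)$ as the state, and define

$$
J(z,Q)=(z-Q)e^{\mu\Psi^{-1}(Q)},\qquad\text{so that}\qquad\partial_QJ=-\frac{e^{\mu\Psi^{-1}(Q)}}{\phi(Q)}\,v(z,Q).
$$

The function $J$ is constant during pauses. Entries into service lower $Q$ and leave $X$ fixed, so they cannot decrease $J$ in the region $v\ge0$.

Fix a constant $\gamma$ and a level $q\in(0,M)$ such that $f\ge\gamma$ on $[q,M]$. Write

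$$
f(Q)-\gamma=\ell_z(Q)-\alpha v(z,Q),\qquad F(z,Q)=\frac{f(Q)-\gamma}{v(z,Q)}.\tag{8}
$$

The function $\ell_z$ defined by (8) is affine, with slope $c+\alpha\mu$.

Let $y>M$ satisfy $v(y,q)>0$, and start a pause at $(X,Q)=(y,q)$. Let $D_y(z)$ be the queue length when $X$ falls to $z$. The integral of $f(Q)-\gamma$ up to that time is

$$
P(y,z)=\int_q^{D_y(z)}\frac{f(Q)-\gamma}{\phi(Q)}\,dQ,\qquad\text{and}\qquad\partial_zP(y,z)=F(z,D_y(z))\le0.\tag{9}
$$

**Lemma 3.** Suppose also that $c+\alpha\mu\ge0$.

1. Let $z>M$, and let $v(z,Q_1)>0$ for some $Q_1\in[q,M)$. Then $v(z,\cdot)$ has a unique zero $\hat Q$ in $(Q_1,M)$, and $F(z,\cdot)$ is non-decreasing on $(\hat Q,M)$.
2. Let $M<x\le y$ and $0<t_1<\infty$. Suppose that (1) and (4) hold on $[0,t_1)$, with $Q(0)=q$, $Q\ge q$, $X(0)\ge y$ and $X(t_1-)\le x$. Then $\int_0^{t_1}(f(Q)-\gamma)\,dt\ge P(y,x)$.

**Estimates in the Halfin–Whitt Regime.** Suppose that Assumption 2 holds. Fix $\vartheta>0$ and put $\Lambda=\vartheta\Lambda_N$. Starting from $d_{-1}=0$, define

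$$
\lambda^Nd_n=\mu(n\wedge N)d_{n-1}+\Lambda-c(n-N)^+\tag{10}
$$

for $0\le n<n_*$, where $n_*$ is the first index at which the right side is non-positive. Set $d_n=0$ for $n\ge n_*$, and let $W(n)=\sum_{i<n}d_i$. For $n\ge n_*$, the left side of (10) is at least the right side.

**Lemma 4.** We have $\max_nd_n=O(N/\Lambda)$ and $W(N)=o(N)$. If $\beta=0$, then $n_*-N\sim2\Lambda/c$ and $W(n_*)\sim\vartheta^3\kappa N$. If $\beta>0$, then $n_*-N\sim\Lambda/c$ and $W(n_*)\sim\vartheta^2\kappa N$.

The abandonment intensity $r^N(t)$ is the sum of $h^r$ over the ages of the waiting customers. Hence $\mathcal M=W(X^N)-\int_0^\cdot\mathcal G\,dt$ is a martingale, where

$$
\mathcal G=\lambda^Nd_{X^N}-(\mu B^N+r^N)d_{X^N-1}.
$$

With $Y=(X^N-N)^+\le Q^N$, the recursion (10) gives

$$
\mathcal G\ge\Lambda-cY+\big(\mu(Q^N-Y)-r^N\big)d_{X^N-1},\tag{11}
$$

with equality when $X^N<n_*$.

Let $\eta_t(x)$ count the arrivals in $[t-x,t]$, served or not, whose patience has not expired by time $t$. Call $t$ *regular* if $\sup_x|\eta_t(x)-N\Psi(x)|\le N^{0.6}$. Call a window $[j,j+1]$ *good* if the following quantities on it are all at most $N^{0.9}$:

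- the oscillations of the compensated arrival, completion and abandonment processes;
- the oscillation of $\mathcal M$;
- the integral of $|r^N-N(\mu-\phi(\bar Q^N))|$.

Let $\tilde h=h^r\circ\Psi^{-1}$, extended by $\sup h^r$ on $[M,\infty)$.

**Lemma 5.** At regular times, $r^N\le Q^N\tilde h(\bar Q^N+N^{-0.4})$. For every $k$, the probability that a given time is irregular, or that a given window is not good, is $O(N^{-k})$. This holds uniformly over policies, and over all times and windows beyond a deterministic time depending on $N$.

The number of customers present during a window is at most $N$ plus a Poisson variable with mean $O(N)$. By Cauchy–Schwarz, any quantity bounded by a polynomial in $N$ and this number has expectation $o(1)$ on the exceptional events of Lemma 5. We call such contributions *negligible*.

## 8. Proofs of Main Results

*Proof of Theorem 1.* Suppose that $\mathcal C^N(\pi^N)<V-2\varepsilon$ along a subsequence, and take $T$ from Lemma 2. There are times $t_N\ge N$ such that the expected cost on $(t_N,t_N+T]$ is less than $(V-2\varepsilon)T$. This contradicts Lemmas 1 and 2. Hence $\liminf_N\mathcal C^N_{\rm opt}\ge V$.

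Now use the permit policy of a solution $(Q,K)$ with period $T$. Attach an independent service time to each permit. The number of busy servers seen by a permit at time $t$ is at most a sum of independent indicators, one for each earlier permit. The mean of this sum is at most

$$
1+(N-N^{2/3})\int K(t-s,t]\,G^s(ds)=1+(N-N^{2/3})B(t)\le N-N^{2/3}+1.
$$

By Chebyshev's inequality, the permit finds no free server with probability $O(N^{-1/3})$.

Apply Lemma 1 with each $t_N$ a multiple of $T$, and let $(Q',K')$ be the limit. Then $K-K'\ge0$. By the preceding bound and Lemma 1(3), this measure does not charge $\{Q'>0\}$. That set contains $\{Q'>Q\}$, so the last term of (7) is non-positive.

Thus $|Q'-Q|$ is non-increasing, and $\int_{-\infty}^t|\phi(Q')-\phi(Q)|\,du\le M$. Since $\psi$ is uniformly continuous, this forces $Q'=Q$, and then $K'=K$. The multiples $t_N\to\infty$ were arbitrary, so Lemma 1(2) gives convergence of the long-run cost. A diagonal argument completes the proof. ∎

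*Proof of Theorem 2.* (1) Let a periodic solution have average utilization $b$. By (2), its average entry rate is $b\mu$. By (1), this is also the average of $\phi(Q)$. Since $Q\ge\breve\psi(\phi(Q))$, Jensen's inequality gives $V\ge V_{\rm cvx}$. Constant solutions give $V\le V_{\rm stat}$. The two bounds agree if $\psi$ is convex or $c=0$, and Theorem 1 then applies to an optimal constant solution.

(2) Choose $b<1$ that is within $\varepsilon$ of optimal for $V_{\rm cvx}$. There are $k_1,k_2\in[0,\lambda]$ and $p\in[0,1]$ with

$$
b\mu=pk_1+(1-p)k_2,\qquad\breve\psi(b\mu)=p\psi(k_1)+(1-p)\psi(k_2).
$$

Let $k(t)$ have period $T$, and equal $k_1$ on $[0,pT)$ and $k_2$ on $[pT,T)$. In the rescaled model, use the entry rate $k(t/m)/m$.

The utilization at time $mt$ is $B_0(t)=\int_{-\infty}^t\bar G^s(t-u)k(u)\,du$. It is within $\lambda T$ of $b$, so (2) holds for small $T$. The function $Z(t)=mQ(mt)$ solves $\dot Z=m(\phi(Z)-k)$, and the cost rate is $L(Z,B_0)$. Here $\phi$ and $L$ are those of the original model.

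The interval $[0,M]$ is invariant for this equation, so it contains a periodic solution. That solution is monotone on each of the two phases, whence $\int_0^T|\phi(Z)-k|\,dt\le2M/m$. The average of $Z$ therefore tends to $\breve\psi(b\mu)$. Let $m\to\infty$, then $T\to0$, then $\varepsilon\to0$.

(3) Sufficiency is part 1. If $h^r$ fails to be non-increasing, then $\psi$ is not convex. Changing $\lambda$ only dilates the graph of $\psi$, so we can choose $\lambda>\mu$ with $\breve\psi(\mu)<\psi(\mu)$. For $c>0$ and $g_U=0$, the minimum in (3) is at $b=1$, so $V_{\rm cvx}<V_{\rm stat}$. Now apply part 2. ∎

*Proof of Theorem 3.*

*Step 1: The costs of the proposed policies.* Apply Lemma 1 to $\pi^N_{x,y}$. The scaled arrival, abandonment and completion processes are monotone and have continuous limits. Hence $\bar X^N\to X$ locally uniformly. Because $x<y$, switching times cannot accumulate, and on each sample path they converge along a subsequence.

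On a limiting work interval, $Q=(X-1)^+$ and $X\le y$. Its length is bounded, since $v_0>0$ on $[0,y]$. On a limiting pause interval, there are no entries and $X\ge x$. Its length is bounded, since (5) gives $X(t)\le M+e^{-\mu t}$. Pauses begin at level $y$ and end at level $x$. Every limit is thus a time shift of the $(x,y)$-cycle, and Lemma 1(2) gives $\mathcal C^N(\pi^N_{x,y})\to\Gamma(x,y)$.

Under non-idling, every limit is a solution of $\dot X=v_0(X)$ on $\mathbb R$ with values in $[0,1+M]$. It therefore equals $1+Q_*$, and the cost tends to $f(Q_*)$. Never serving has limiting cost $f(M)$.

*Step 2: Decomposing a periodic solution.* The function $f$ is constant or strictly increasing if $\alpha\ge0$, and it is concave if $\alpha<0$. Thus

$$
V_{\rm stat}=\min_{[Q_*,M]}f=\min\{f(Q_*),f(M)\}.
$$

Clearly $V\le\min\{V_{\rm stat},\inf\Gamma\}$. Fix $\gamma$ below this minimum. We must show that $\int(f(Q)-\gamma)\,dt\ge0$ over a period of any periodic solution.

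We may assume that $f(Q(t))<\gamma$ for some $t$. Then there is $q\in(0,Q_*)$ with $f<\gamma$ on $[0,q)$ and $f>\gamma$ on $(q,M]$. The solution visits $[0,q)$, so $\sup Q<M$. Since $B\le1$, we have $v\ge0$ when $Q\le Q_*$, and $v\ge\phi(q)-\mu>0$ when $Q\le q$.

Let $z=\min X\le1+q$ be attained at time $t_0$. Then $v(z,Q(t_0-))\le0<v(z,q)$, and $q<Q(t_0-)<M$. Concavity gives $v(z,M)<0$, that is, $z>M$.

For any $z\in(M,1+q]$, let $\hat Q\in(q,M)$ be the zero of $v(z,\cdot)$. By (8), $\ell_z(q)=\alpha v(z,q)$ and $\ell_z(\hat Q)>0$. This shows that $c+\alpha\mu>0$ when $\alpha\le0$. The same inequality is obvious when $\alpha>0$, so Lemma 3 applies.

The path $Q$ jumps only downward. Each component of $\{t:Q(t)>q\}$ is therefore an open interval that starts with $Q=q$ and ends with $Q\le q$. Call it *long* if $Q$ exceeds $Q_*$ on it. Long components last at least $(Q_*-q)/\lambda$, so a period contains finitely many. There is at least one, because $X$ increases somewhere and is periodic.

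Call the intervals between long components *ascents*. On an ascent, $X$ and $J(X,Q)$ are non-decreasing. Let ascent $i$ take $X$ from $x_i$ to $y_i$, with cyclic indices. Then $M<x_i\le y_i\le1+q$. By Lemma 3(2), the long component that follows contributes at least $P(y_i,x_{i+1})1\{x_{i+1}\le y_i\}$ to the integral.

*Step 3: The cheapest ascent.* For $z\in(M,1+q]$, we claim that $F(z,\cdot)$ is non-decreasing on $[(z-1)^+,q]$. Let $Q_0<\hat Q$ be the zero of $\ell_z$. Then $\partial_QF$ has the sign of

$$
v+(Q_0-Q)\,\partial_Qv .
$$

If $Q_0\ge Q$, this is at least $v(z,Q_0)>0$, by concavity. If $Q_0<Q$, then $0<\ell_z(Q)\le\alpha v$, so $\alpha>0$ and $Q-Q_0\le v/\mu$. Since $\partial_Qv\le\mu$, the claim follows in this case too.

For $M<z\le y\le1+q$, let $U_y(z)$ be the least $Q\in[(z-1)^+,q]$ with $J(z,Q)\le J(y,q)$. For $M<x\le x'\le y$, put

$$
A_y(x,x')=\int_x^{x'}F(z,U_y(z))\,dz\le0 .
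$$

On ascent $i$ we have $J(X,Q)\le J(y_i,q)$, and consequently

$$
f(Q)-\gamma\ge F(X,U_{y_i}(X))\,\dot X .
$$

For $Q\le q$ this follows from the claim. For $Q>q$, the left side is positive and the right side is not. Ascent $i$ therefore contributes at least $A_{y_i}(x_i,y_i)$.

As $y$ increases, $U_y$ does not increase and $D_y$ does not decrease. By the claim, Lemma 3(1) and (9),

$$
A_y(x,x')\ \text{ and }\ P(y,x)-P(y,x')\ \text{ are non-increasing in }y\ge x'.\tag{12}
$$

*Step 4: One loop.* We show that

$$
H(x,y):=A_y(x,y)+P(y,x)\ge0,\qquad M<x\le y\le1+q.\tag{13}
$$

The function $z\mapsto J(z,(z-1)^+)$ is strictly increasing. Let $y^\circ\le y$ be the level at which it equals $J(y,q)$. The curve $U_y$ follows the non-idling states up to $y^\circ$, and then follows the pause through $(y,q)$. Thus $H(x,y)$ is the integral of $f-\gamma$ around a closed path. This path follows $U_y$ from level $x$, continues the pause until $X$ falls to $x$, and returns to its start by one batch.

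If $x\le y^\circ$, the path is the $(x,y^\circ)$-cycle, and (13) holds by the choice of $\gamma$.

Otherwise the path consists of one pause, from $Q=\Psi(w_1)\le q$ to some $Q=\Psi(w_2)$, and one batch. The utilization just after the batch is

$$
\frac{\Psi(w_2)-\Psi(w_1)}{1-e^{-\mu(w_2-w_1)}}\le1 .
$$

Keep $w_2$ fixed, and decrease $w_1$ until $w_1=0$ or this ratio equals one. This only adds time at which $f\le\gamma$. The new pause starts at a non-idling state of some level $x'\le1+q$ and later falls to $x'$. Hence $x'>M$, and the new path is the $(x',x')$-cycle. Its integral is non-negative by continuity of $\Gamma$, which proves (13).

*Step 5: Several loops.* It remains to show that every cyclic list of pairs with $M<x_i\le y_i\le1+q$ satisfies

$$
\Sigma:=\sum_i\Big[A_{y_i}(x_i,y_i)+P(y_i,x_{i+1})1\{x_{i+1}\le y_i\}\Big]\ge0 .
$$

For one pair this is (13). We shorten any longer list without increasing $\Sigma$.

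If $x_{i+1}>y_i$ for some $i$, replace pairs $i$ and $i+1$ by $(x_i,y_{i+1})$. By (12) and $A\le0$, this does not increase $\Sigma$.

Otherwise choose $i$ with the smallest $y_i$, and replace pairs $i$ and $i+1$ by $(x_i\wedge x_{i+1},y_{i+1})$. If $x_i\le x_{i+1}$, then $\Sigma$ decreases by

$$
H(x_{i+1},y_i)+A_{y_i}(x_i,x_{i+1})-A_{y_{i+1}}(x_i,x_{i+1}).
$$

If $x_i>x_{i+1}$, it decreases by

$$
H(x_i,y_i)+\big[P(y_i,x_{i+1})-P(y_i,x_i)\big]-\big[P(y_{i-1},x_{i+1})-P(y_{i-1},x_i)\big].
$$

Both amounts are non-negative by (12) and (13). Induction gives $\Sigma\ge0$, and the formula for $V$ follows.

*Step 6: Attainment.* Suppose that $V<V_{\rm stat}$. Define $q$ as in Step 2, now from a level $\gamma\in(V,V_{\rm stat})$. Any cycle spends at most $(1+q)/(\phi(q)-\mu)$ time in $\{Q\le q\}$, and has $f>\gamma$ at all other times. Along a minimizing sequence, the cycle lengths are therefore bounded, and eventually $x\le1+q$.

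Since $1/v_0$ is not integrable at $1+Q_*$, the level $y$ stays away from $1+Q_*$. Since the falling part of (5) does not reach $M$ in finite time, $x$ stays away from $M$. So there is a minimizer with $M<x\le y<1+Q_*$.

Suppose that $x=y$. The smallest queue length on the cycle is $Q_1=(y-1)^+$. The set $\{f<V\}$ is an initial interval that the cycle must visit, so $f(Q_1)<V$. Raise $y$ by $\varepsilon$, and end the pause at the same queue length as before.

- If $y<1$, then $x$ rises by $\varepsilon e^{-\mu s}<\varepsilon$. The queue path during the pause is unchanged, and a work phase with $Q=0$ appears.
- If $y\ge1$, write $\phi_1=\phi(Q_1)>\mu$. To first order, the pause shortens by $\varepsilon/\phi_1$ and $x$ rises by $\varepsilon\mu e^{-\mu s}/\phi_1$. The new work phase lasts $\varepsilon(1-\mu e^{-\mu s}/\phi_1)/(\phi_1-\mu)>\varepsilon/\phi_1$.

In both cases the net effect is to add time of order $\varepsilon$ at queue lengths $Q_1+O(\varepsilon)$. This lowers the cost below $V$, a contradiction. Hence $x<y$. Theorem 1 and Step 1 now give the optimality statements. ∎

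*Proof of Theorem 4.*

*Step 1: A drift inequality.* Put $\Xi=\mathcal G+cQ^N+ar^N-\Lambda$. Since $W$ is bounded, $N\mathcal C^N(\pi)-\Lambda$ is the upper long-run average of $\mathbb E\,\Xi$.

Consider a regular time. Since $\tilde h(z)=o(z)$, Lemmas 4 and 5 show that

$$
Q^N\le2(n_*-N)\quad\Longrightarrow\quad r^N=o(\Lambda^2/N)\ \text{ and }\ r^N\max_nd_n=o(\Lambda).\tag{14}
$$

Choose $\delta>0$ with $\tilde h(3\delta)\le\mu/2$, and suppose that $Q^N\le2\delta N$. The last term of (11) vanishes if $X^N>n_*$. It is non-negative if $Q^N\ge2Y$, because $r^N\le\mu Q^N/2$. In the remaining case, (14) applies. Hence

$$
\Xi\ge-o(\Lambda)\quad\text{at regular times with }Q^N\le2\delta N.\tag{15}
$$

Under non-idling, $Q^N=Y$, so either $X^N>n_*$ or (14) applies. Then $\Xi\ge-o(\Lambda)$ at every regular time, and irregular times are negligible. The total non-idling cost is therefore at least $(\vartheta-o(1))\Lambda_N$ for *every* $\vartheta>0$.

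*Step 2: The lower bound.* Fix $\vartheta<1$ and any admissible policy. Let $\kappa_\delta$ be $P(1,1)$ in (9), with $q=\delta$ and $\gamma=0$. This is defined because $v(1,\delta)\ge\mu\delta/2$. By (5), $\kappa_\delta\to\kappa$ as $\delta\downarrow0$. Take $\delta$ so small that $\kappa_\delta>\vartheta\kappa$.

An *episode* is a maximal interval $I=[s,t)$ on which $Q^N\ge\delta N$, provided that $Q^N$ exceeds $2\delta N$ somewhere on it. Outside episodes, (15) applies. Write $C(I)=\int_I(cQ^N+ar^N)\,du$, so that $C(I)\ge c\delta N|I|$. Then

$$
\int_I\Xi\,du=W(X^N(t))-W(X^N(s))-\big(\mathcal M(t)-\mathcal M(s)\big)+C(I)-\Lambda|I|.\tag{16}
$$

Suppose first that $I$ meets only good windows. It contains at least $\delta N-1$ arrivals, so $|I|\ge\delta/(2\mu)$ for large $N$. The martingale increment is at most $(|I|+2)N^{0.9}$ in absolute value. Therefore

$$
\int_I\Xi\,du\ge W(X^N(t))-W(X^N(s))+(1-o(1))\,C(I).\tag{17}
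$$

If $X^N(s)\le N$ or $X^N(t)\ge n_*$, the increment of $W$ is at least $-W(N)=-o(N)$. The right side of (17) is then positive.

Otherwise $X^N(s)>N$ and $X^N(t)<n_*=N+o(N)$. We claim that $C(I)\ge(\kappa_\delta-o(1))N$, uniformly over such episodes. If not, there is a sequence of them, with $N\to\infty$, on which $C(I)/N\le\kappa_\delta-\varepsilon$. Their lengths are bounded, and along a subsequence they converge to some $t_1>0$.

On good windows, the scaled processes satisfy (1) and the integrated form of (4) up to $o(1)$. By Helly's theorem, the shifted paths converge along a further subsequence to an exact solution on $[0,t_1)$. This solution has $Q(0)=\delta$, $Q\ge\delta$, $X(0)\ge1$ and $X(t_1-)\le1$. It also has $\int_0^{t_1}f(Q)\,du\le\kappa_\delta-\varepsilon$, contradicting Lemma 3(2). The claim follows. Since $W(n_*)\le\vartheta\kappa N$ for large $N$, the right side of (17) is again positive.

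Finally, for any episode, or one cut short by the time horizon, (16) is at least $-O(N)$ minus the oscillations of $\mathcal M$ on the windows it meets that are not good. Each window meets at most one more episode than it has arrivals. Episodes that meet such windows thus make a negligible contribution, and a single truncated episode does not affect the long-run average.

We conclude that $N\mathcal C^N_{\rm opt}\ge(\vartheta-o(1))\Lambda_N$. Now let $\vartheta\uparrow1$.

*Step 3: The upper bound.* Fix $\vartheta>1$. Choose $s>s_0$ with $\int_0^sf(\Psi(t))\,dt<\vartheta\kappa$, and use the flushing policy with parameters $n_*$ and $s$. Each pause starts with $n_*-N=o(N)$ customers waiting.

Extensions of pauses have negligible cost. To see this, choose $\tau>s$ with $M+e^{-\mu\tau}<1$. Suppose that a pause has lasted $u\ge s$ at a regular time $t$, and that all windows meeting $[t-\tau,t]$ are good. Then, uniformly in $u$,

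$$
\bar X^N(t)\le\Psi(u)+e^{-\mu(u\wedge\tau)}+o(1)<1 ,
$$

so the pause cannot be continuing.

At time $u$ into a pause, the customers who arrived during it contribute $(\lambda^N/\mu)f(\Psi(u))$ to the expected cost rate. The customers already waiting contribute $o(N)$. Given the past, the expected cost of the first $s$ time units is thus less than $\vartheta\kappa N$ for large $N$. Each completed pause lowers $W(X^N)$ by at least $W(n_*)-W(N)$, which is larger, by Lemma 4.

During work, (11) is an equality with $Q^N=Y$. So (14) gives $cQ^N+ar^N\le\Lambda+o(\Lambda)-\mathcal G$ at regular times. The expected integral of $\mathcal G$ over the work periods in $[0,T]$ equals the expected total fall of $W(X^N)$ over completed pauses, up to an $O(N)$ error independent of $T$. It therefore pays for the pauses, and the total cost is at most $(\vartheta+o(1))\Lambda_N$.

Let $\vartheta\downarrow1$ and $s\downarrow s_0$ sufficiently slowly with $N$. Lemma 4 gives the stated thresholds. ∎

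## Appendix. Proofs of Lemmas

Choose $\delta_0>0$ with $\bar G^s(\delta_0)\ge1/2$. By (2), $K(t-\delta_0,t]\le2$ for every fluid solution. So there is a constant $C_0$, depending only on $G^s$, that bounds $K$ on all unit intervals. The entries up to time $t-s$ then contribute at most

$$
\rho(s):=C_0\sum_{j\ge0}\bar G^s(s+j)
$$

to $B(t)$. Since $G^s$ has finite mean, $\rho(s)\to0$ as $s\to\infty$.

*Proof of Lemma 1.* Let $\zeta^N$ put mass $1/N$ at $(u,p)$ for each customer with shifted arrival time $u$ and patience $p$. The expected scaled number of arrivals in a unit interval is uniformly bounded. The renewal law of large numbers holds in $L^1$, uniformly over the starting time, because residual inter-arrival times are tight.

Since $G^r$ has finite mean, it follows that on each set $\{u\le T,\ u+p\ge-T\}$, the measure $\zeta^N$ converges weakly in probability to $\lambda\,du\,G^r(dp)$. Its mass there converges in $L^1$. This mass bounds $\bar Q^N$ and the increments of $\bar K^N$ and $\bar R^N$ on $[-T,T]$, which gives tightness and uniform integrability.

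Let $\sigma^N(t)$ be the arrival time of the last customer to enter service by time $t$, or $-\infty$ if there is none. Under FCFS,

$$
\bar Q^N(t)=\zeta^N\{\sigma^N(t)<u\le t<u+p\},
$$

$$
\bar R^N(s,t]=\zeta^N\{s<u+p\le t,\ u>\sigma^N((u+p)-)\}.
$$

The functions $\sigma^N$ are non-decreasing. By Helly's theorem and Skorokhod's representation, we may assume that, almost surely, $\zeta^N$ converges, $\bar K^N\to K$ vaguely, and $\sigma^N\to\sigma$ at the continuity points of a right-continuous $\sigma$. Put $Q(t)=\Psi(t-\sigma(t))$. Then $\bar Q^N(t)\to Q(t)$ at those points.

In the coordinates $(t',p)=(u+p,p)$, the limit of $\zeta^N$ is $\lambda\,dt'\,G^r(dp)$. The indicator defining $\bar R^N(s,t]$ converges along every convergent sequence of points, except at limits where $t'\in\{s,t\}$, where $\sigma$ is discontinuous at $t'$, or where $p=t'-\sigma(t')$. These exceptions form a null set. Hence

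$$
\bar R^N(s,t]\to\lambda\int_s^tG^r(t'-\sigma(t'))\,dt'=\int_s^t(\lambda-\phi(Q))\,dt'.
$$

Conservation of customers and right-continuity now give (1).

Next, let $\tau_j$ be the $j$th entry time and $S_j$ the corresponding service time. By non-anticipation, the variables

$$
1\{\tau_j\le t\}\big(1\{S_j>t-\tau_j\}-\bar G^s(t-\tau_j)\big)
$$

are martingale differences in $j$. Their variances sum to at most $\mathbb EB^N(t)\le N$. Thus $\bar B^N(t)-\int_{(-\infty,t]}\bar G^s(t-u)\bar K^N(du)$ has mean zero and $L^2$ norm at most $N^{-1/2}$.

In particular, $\mathbb E\bar K^N$ obeys (2), and so it obeys the tail bound $\rho$. By Fatou's lemma, so does $\mathbb EK$. On bounded sets of entry times, the integrals against $\bar K^N$ converge for almost every $t$, since $\bar G^s$ has countably many jumps and $K$ has countably many atoms. Therefore $\bar B^N\to B$ in measure, and almost everywhere along a further subsequence. This gives $B\le1$ almost everywhere, and then everywhere by monotone convergence from the right. Parts 1 and 2 follow.

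If $Q(t)>0$, there are $\varepsilon>0$ and a continuity point $t'>t$ with $\sigma(t')<t-2\varepsilon$. For large $N$, throughout $[t-\varepsilon,t']$, the queue contains every customer with $t-2\varepsilon<u\le t-\varepsilon$ and $u+p>t'$. These customers have positive limiting mass, which proves part 3. ∎

*Proof of Lemma 2.* Fix $\delta\in(0,1\wedge M)$ and a positive integer $T$. Choose $\tau>1$ with $\rho(\tau)\le\delta$ and $\Psi(\tau)\ge M-\delta$. Given a fluid solution, define a measure of period $T+\tau$ by

$$
K'(0,t]=(1-\delta)\big(K(0,t\wedge T]-\delta\big)^+,\qquad0<t\le T+\tau .
$$

On this period its utilization satisfies $B'\le(1-\delta)B+\rho(\tau)\le1$.

Solve (1) with $K'$ and any $Q'(0)\in[M-\delta,M]$. On $[0,T]$, the function $Z=Q'-Q+(\delta-K(0,\cdot\,])^+$ satisfies $Z(0)\ge0$ and $dZ\ge(\phi(Q')-\phi(Q))\,dt$. The right side is non-negative when $Z<0$, so $Z\ge0$.

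Hence $Q'\ge Q\ge0$ from the time that $K(0,t]$ reaches $\delta$ until time $T$. At other times in the period there are no entries, and $Q'$ is non-decreasing. So $Q'$ stays in $[0,M]$, and the final pause gives $Q'(T+\tau)\ge\Psi(\tau)$. The continuous map $Q'(0)\mapsto Q'(T+\tau)$ therefore has a fixed point in $[M-\delta,M]$. This is a periodic fluid solution, so its cost is at least $V$.

On $(0,T]$, the measure $K-K'$ is non-negative and has mass at most $\delta(1+C_0T)$. By (7) and (2),

$$
\int_0^T|\phi(Q')-\phi(Q)|\,dt\le M+\delta(1+C_0T),\qquad
\int_0^T|B'-B|\,dt\le2\int_0^T\rho\,dt+\frac{\delta(1+C_0T)}\mu .
$$

The cost rate is a bounded, uniformly continuous function of $(\phi(Q),B)$. Taking $\delta$ small and then $T$ large makes the two average costs differ by at most $\varepsilon$, uniformly over solutions. ∎

*Proof of Lemma 3.* (1) The function $v(z,\cdot)$ is concave and $v(z,M)<0$, which gives the unique zero. On $(\hat Q,M)$,

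$$
-F(z,Q)=\alpha+\frac{f(\hat Q)-\gamma}{|v|}+(c+\alpha\mu)\frac{Q-\hat Q}{|v|}.
$$

There $|v|$ is convex and increasing, and it vanishes at $\hat Q$. Both fractions are therefore non-increasing.

(2) The pause from $(y,q)$ traces a graph $X=\xi(Q)$ for $Q\in[q,M)$. The function $\xi$ rises until some $\tilde Q$ and then falls. Note that $X\ge\xi(Q)$ is equivalent to $J(X,Q)\ge J(y,q)$. Also, by (1), a path that has reached queue length $D_y(z)$ has already accumulated an integral of at least $P(y,z)$.

If $X(0)=x$, then $x=y$ and $X$ increases initially. In every case, we may thus shorten the interval so that $X>x$ on $(0,t_1)$ and $X(t_1-)=x$. Then $v(x,Q(t_1-))\le0$. Since $v(x,\cdot)>0$ on $[q,\tilde Q]$, we get $Q(t_1-)>\tilde Q$. Let

$$
t_2=\sup\{t<t_1:X(t)\ge\xi(Q(t))\}.
$$

This set contains $0$. If $t_2=t_1$, then $Q(t_1-)\ge D_y(x)$, and we are done.

Suppose that $t_2<t_1$, and put $z=X(t_2)$. By right-continuity, $z\le\xi(Q(t_2))$. With the convention $Q(0-)=q$, some $Q^\circ\in\{Q(t_2-),Q(t_2)\}$ satisfies $\xi(Q^\circ)\le z$. So either $Q^\circ\ge D_y(z)$ or $Q^\circ<\tilde Q$.

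In the second case, $Q(t_2)\le Q^\circ$ gives $\xi(Q(t_2))=z$. The state at $t_2$ is then on the rising part of the graph, where $v>0$. So $J$ cannot decrease immediately after $t_2$, contrary to the definition of $t_2$. Hence $Q^\circ\ge D_y(z)$, and the integral over $[0,t_2]$ is at least $P(y,z)$.

On $(t_2,t_1)$ we have $X<\xi(Q)$, and so $Q<D_y(X)$ and $v(X,\tilde Q)>0$. We claim that on this interval

$$
f(Q)-\gamma\ge F(X,D_y(X))\,\dot X=\frac{d}{dt}P(y,X).
$$

When $\dot X\ge0$, the right side is non-positive. When $\dot X<0$, we must have $Q>\tilde Q$, because $v>0$ below the rising part of the graph. Part 1 with $Q_1=\tilde Q$ then gives the claim. The integral over $(t_2,t_1)$ is thus at least $P(y,x)-P(y,z)$. ∎

*Proof of Lemma 4.* Induction in (10) gives $d_n\le\Lambda/(\lambda^N-\mu n)$ for $n<N$. Also $d_n\le d_{n-1}+\Lambda/\lambda^N$ for all $n$. Together these give $d_n=O(\Lambda/(N-n+\sqrt N))$ for $n\le N$. Hence $W(N)=O(\Lambda\log N)=o(N)$, and $\max_{n\le N}d_n=O(\Lambda/\sqrt N)=O(N/\Lambda)$.

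If $\beta=0$, the recursion has the solution

$$
\mu Nd_{N+j}=\mu Nd_N+\Lambda j-\tfrac12cj(j+1),\qquad\mu Nd_N=o(\Lambda^2).
$$

Thus $n_*-N\sim2\Lambda/c$, $\max_nd_n=O(N^{1/3})$, and $W(n_*)\sim2\Lambda^3/(3c^2\mu N)$.

If $\beta>0$, it has the solution

$$
d_{N+j}=\frac{\Lambda-cj}{\beta\sqrt N}+\frac{c\mu}{\beta^2}+O\Big(\frac\Lambda{\sqrt N}\Big)\Big(\frac{N\mu}{\lambda^N}\Big)^j .
$$

By (10), $n_*-N\ge\Lambda/c$, and the last term is $o(1)$ for $j\ge\Lambda/c$. Thus $n_*-N\sim\Lambda/c$, $\max_nd_n=O(N^{1/4})$, and $W(n_*)\sim\Lambda^2/(2c\beta\sqrt N)$. Substituting $\Lambda=\vartheta\Lambda_N$ completes the proof. ∎

*Proof of Lemma 5.* Under FCFS, the queue consists of the $Q^N$ youngest customers counted by $\eta_t$. At a regular time, the $j$th smallest age $x_j$ satisfies $|\Psi(x_j)-j/N|\le N^{-0.4}$. Since $\tilde h$ is bounded and non-decreasing, this gives the stated bound on $r^N$. It also gives $|r^N-N(\mu-\phi(\bar Q^N))|=O(N^{0.6})$.

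As a function of $x$, $\eta_t(x)$ is a Poisson process. For all sufficiently large $t$, its mean is uniformly within $O(\sqrt N)$ of $N\Psi(x)$. Doob's inequality with high moments bounds the probability that $t$ is irregular. Cauchy–Schwarz and Markov's inequality then give the same type of bound for the integral condition on a window.

The number of jumps in a window has $L^p$ norm $O(N)$ for every $p$. By the Burkholder–Davis–Gundy inequality, the three compensated counting processes have oscillations with $L^p$ norm $O(\sqrt N)$. By Lemma 4, the oscillation of $\mathcal M$ has $L^p$ norm $O(\sqrt N\cdot N/\Lambda)=O(N^{5/6})$. Since $5/6<0.9$, Markov's inequality with large $p$ completes the proof. ∎
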